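# A finite-cover proof of global convergence for a nonmonotone Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Ahookhosh, Amini and Bahrami for their nonmonotone Armijo-type line search. The objective is only assumed to be continuously differentiable with a bounded initial level set. We keep the original conditions on the directions, Hessian approximations and averaging weights. We also keep a bound on the relaxation parameter that the original proof uses, and we show that it cannot be dropped. One finite cover shows both that backtracking terminates and that its length is uniformly bounded away from stationary points. The proof needs no Lipschitz constant, mean value theorem, analysis of rejected steps or case distinction. For strongly convex objectives with locally Lipschitz gradient, we also give a short proof of the R-linear rate.

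**Keywords:** unconstrained optimization; Armijo rule; nonmonotone line search; global convergence

**AMS Subject Classifications:** 90C30; 65K05

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. A line search method moves from $x_k$ to $x_{k+1}=x_k+\alpha_kd_k$ along a descent direction $d_k$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Armijo's rule [2] reduces a trial steplength $\alpha$ geometrically until

$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k. \tag{2}$$

Grippo, Lampariello and Lucidi [8] allowed the function values to rise by replacing $f_k$ in (2) with a maximum of recent values. Zhang and Hager [14] used a weighted average instead. Ahookhosh, Amini and Bahrami [1] took the average in the form used by Gu and Mo [9],

$$D_0=f_0,\qquad D_{k+1}=f_{k+1}+\eta_k(D_k-f_{k+1}), \tag{3}$$

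and relaxed the test further to

$$f(x_k+\alpha d_k)\le D_k+\sigma\alpha\left[g_k^Td_k+\gamma\|g_k\|^2\right]. \tag{4}$$

Their main result [1, Theorem 3.3] is that $\|g_k\|\to0$ under assumptions (H1)–(H3) below. Its proof uses two things that its statement omits: the inequality $\gamma<c_1$, where $c_1$ is the descent constant in (H3), and a Lipschitz constant for $\nabla f$, obtained by assuming $f\in C^2$. The first cannot be dropped (Example 5.1). We do without the second.

The difficulty in such theorems is to keep the steps from becoming too short. The proofs known to us handle it in the following ways.

- **By a quadratic estimate.** In [1] and [14], the last rejected step is combined with a Lipschitz bound on $\nabla f$. Grapiglia and Sachs [6,7], building on Sachs and Sachs [12], give a concise general analysis of nonmonotone rules, also for Lipschitz gradients. De Marchi [4] needs only local Lipschitz continuity, and Kanzow, Krüger and Lehmann [10] only a local quadratic upper bound. These hypotheses can fail for $C^1$ functions.
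- **By the mean value theorem.** The classical $C^1$ argument [3, Proposition 1.2.1] passes to a subsequence and shows that its steplengths tend to zero. It then applies the mean value theorem to the last rejected steps and derives a contradiction.
- **By freezing a trial step.** For monotone multicriteria descent, Fliege and Svaiter [5] avoid the mean value theorem. They distinguish whether the steplengths tend to zero along a subsequence. If they do, they fix one trial step and pass to the limit in the failed test.

Our proof rests on one observation. For a fixed trial step, the strict form of (2) is an open condition on the pair (point, direction). These open sets cover all descent pairs, so finitely many cover any compact set of such pairs. This gives termination of the search and the steplength bound at once. No subsequence is extracted and no remainder term is estimated.

The closest earlier idea is that of [5], and our argument is a covering form of it. The principle that Armijo descent is locally uniform near nonstationary points is classical; see Polak [11]. A finite cover also appears in [10, Lemma 2.3], where it makes a quadratic bound uniform. Our treatment of $D_k$ is the standard one of [14]. The contribution here is the shorter route to the theorem.

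Section 2 states the algorithm, and Section 3 proves global convergence. Section 4 treats the linear rate. Section 5 gives two examples, and Section 6 concludes.

## 2. The nonmonotone line search algorithm

The algorithm uses directions $d_k$ and symmetric matrices $B_k$. The assumptions are those of [1].

**(H1)** The level set $L(x_0)=\{x: f(x)\le f_0\}$ is bounded, and hence compact.

**(H2)** There are $0<m\le M$ such that $m\|d_k\|^2\le d_k^TB_kd_k\le M\|d_k\|^2$ for all $k$.

**(H3)** There are $c_1,c_2>0$ such that $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for all $k$.

**Algorithm 2.1.**

(i) Choose $x_0$, $\rho,\sigma\in(0,1)$, $\gamma\in[0,c_1)$ and $\eta_{\max}\in[0,1)$. Set $D_0=f_0$ and $k=0$.

(ii) If $g_k=0$, stop.

(iii) Choose $d_k$ and $B_k$, and put $s_k=-g_k^Td_k/(d_k^TB_kd_k)$. Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which $\alpha=ts_k$ satisfies (4). Set $x_{k+1}=x_k+t_ks_kd_k$.

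(iv) Choose $\eta_k\in[0,\eta_{\max}]$, compute $D_{k+1}$ from (3), increase $k$ by one and return to (ii).

In [1], $\sigma<1/2$, $\gamma>0$, and $B_k$ comes from a quasi-Newton update. We need none of these restrictions. We have also set the stopping tolerance to zero. For a positive tolerance, Theorem 3.2 gives finite termination.

For $g_k\ne0$, denote the first trial step and its predicted decrease by

$$u_k=s_kd_k,\qquad p_k=-g_k^Tu_k=\frac{(g_k^Td_k)^2}{d_k^TB_kd_k}.$$

The Cauchy–Schwarz inequality, (H2) and (H3) give

$$m\|u_k\|\le\|g_k\|,\qquad p_k\ge c\|g_k\|^2,\qquad\text{where } c=\frac{c_1^2}{Mc_2^2}. \tag{5}$$

With $\alpha=ts_k$, the test (4) reads

$$f(x_k+tu_k)\le D_k-\sigma_k\,t\,p_k,\qquad \sigma_k=\sigma\left(1-\frac{\gamma\|g_k\|^2}{|g_k^Td_k|}\right). \tag{6}$$

By (H3), $\kappa\le\sigma_k\le\sigma$, where $\kappa=\sigma(1-\gamma/c_1)>0$.

## 3. Global convergence

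**Lemma 3.1.** *Suppose that $f\in C^1$ and that (H1)–(H3) hold. For each $\varepsilon>0$ there is an integer $J(\varepsilon)$ with the following property. At any iteration of Algorithm 2.1 with $f_k\le D_k\le f_0$ and $p_k\ge\varepsilon$, the search terminates and $t_k\ge\rho^{J(\varepsilon)}$.*

*Proof.* The set

$$C=\{(x,u): x\in L(x_0),\ \ m\|u\|\le\|\nabla f(x)\|,\ \ \nabla f(x)^Tu\le-\varepsilon\}$$

is compact, and the sets

$$U_j=\{(x,u): f(x+\rho^ju)<f(x)+\sigma\rho^j\nabla f(x)^Tu\},\qquad j=0,1,2,\dots,$$

are open. They cover $C$, because for each $(x,u)\in C$,

$$\lim_{j\to\infty}\frac{f(x+\rho^ju)-f(x)}{\rho^j}=\nabla f(x)^Tu<\sigma\nabla f(x)^Tu.$$

Hence finitely many of them, $U_0,\dots,U_{J(\varepsilon)}$, cover $C$.

At an iteration as in the statement, $(x_k,u_k)\in C$ by (5). So $(x_k,u_k)\in U_j$ for some $j\le J(\varepsilon)$. Since $f_k\le D_k$ and $\sigma_k\le\sigma$, the value $t=\rho^j$ satisfies (6). ∎

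**Theorem 3.2.** *Suppose that $f\in C^1$ and that (H1)–(H3) hold. Then Algorithm 2.1, in which $0\le\gamma<c_1$, is well defined, and $f_k\le D_k\le f_0$ at every iterate. Either it stops at a stationary point, or*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* We have $f_0=D_0$. Suppose that $f_k\le D_k\le f_0$ and $g_k\ne0$. Then $p_k>0$, so $t_k$ exists by Lemma 3.1. By (6), $D_k-f_{k+1}\ge\kappa t_kp_k>0$, and therefore (3) gives

$$f_{k+1}\le D_{k+1}=D_k-(1-\eta_k)(D_k-f_{k+1})\le D_k-(1-\eta_{\max})\kappa\,t_kp_k. \tag{7}$$

Thus $f_{k+1}\le D_{k+1}\le f_0$, and the first assertion follows by induction.

Now suppose that the algorithm does not stop, and fix $\varepsilon>0$. The sequence $\{D_k\}$ decreases and is bounded below by $\min_{L(x_0)}f$. By (7) and Lemma 3.1, each iteration with $p_k\ge\varepsilon$ lowers it by at least the fixed amount $(1-\eta_{\max})\kappa\rho^{J(\varepsilon)}\varepsilon$. So there are only finitely many such iterations. Hence $p_k\to0$, and $\|g_k\|\to0$ by (5). ∎

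## 4. Convergence rate analysis

We now recover Lemma 4.1 and Theorem 4.2 of [1]. The estimates are of the kind used in [14] and [1]. Both papers split the proof according to the size of $\|g_k\|^2$ relative to the optimality gap. Adding two of the estimates makes that split unnecessary.

Let $f$ be strongly convex, so that for some $\omega>0$,

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\frac1{2\omega}\|x-y\|^2\qquad\text{for all } x,y.$$

Then (H1) holds, and $f$ has a unique minimizer $x^*$, with value $f^*$. Taking $y=x^*$ gives the first inequality below, and minimizing both sides over $x$ gives the second:

$$\frac1{2\omega}\|z-x^*\|^2\le f(z)-f^*\le\frac\omega2\|\nabla f(z)\|^2\qquad\text{for all } z. \tag{8}$$

**Theorem 4.1.** *Suppose that $f\in C^1$ is strongly convex, that $\nabla f$ is Lipschitz on bounded sets (for example, $f\in C^2$), and that (H2) and (H3) hold. Then there is $\theta\in(0,1)$ such that the iterates of Algorithm 2.1 satisfy*

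$$f_k-f^*\le\theta^k(f_0-f^*),\qquad\|x_k-x^*\|^2\le2\omega\theta^k(f_0-f^*).$$

*In particular, the convergence to $x^*$ is at least R-linear.*

*Proof.* By Theorem 3.2 and (5), all segments $[x_k,x_k+u_k]$ lie in one ball. Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$ on that ball. By (H2), $m\|u_k\|^2\le u_k^TB_ku_k=p_k$. Integrating $\nabla f$ along the segment gives, for $0<t\le1$,

$$f(x_k+tu_k)\le f_k-tp_k+\frac{\Lambda t^2}{2}\|u_k\|^2\le D_k-\left(1-\frac{\Lambda t}{2m}\right)tp_k.$$

Fix $\tau\in\{1,\rho,\rho^2,\dots\}$ with $\tau\le2m(1-\sigma)/\Lambda$. Then $t=\tau$ satisfies (6), so $t_k\ge\tau$. With $\delta=\kappa\tau c$, we obtain

$$\Delta_k:=D_k-f_{k+1}\ge\delta\|g_k\|^2.$$

Also $\|g_{k+1}\|\le\|g_k\|+\Lambda\|u_k\|\le b\|g_k\|$, where $b=1+\Lambda/m$. Hence, by (8),

$$D_k-f^*=\Delta_k+(f_{k+1}-f^*)\le\Delta_k+\frac{\omega b^2}{2}\|g_k\|^2\le A\Delta_k,\qquad A=1+\frac{\omega b^2}{2\delta}.$$

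Since $D_{k+1}=D_k-(1-\eta_k)\Delta_k$, it follows that

$$D_{k+1}-f^*\le\theta(D_k-f^*),\qquad\theta=1-\frac{1-\eta_{\max}}{A}\in(0,1).$$

Both claims now follow from $f_k\le D_k$, $D_0=f_0$ and (8). ∎

## 5. Two examples

Neither example is used in the proofs above. In both, $n=1$ and $d_k=-g_k$, so (H3) holds with $c_1=c_2=1$.

**Example 5.1 (the condition $\gamma<c_1$ cannot be dropped).** Let $a=2+\sqrt5$, so that $(a+1)^2=2(3a+1)$. By Hermite interpolation, there is a polynomial $q$ of degree at most seven with

$$q(\pm1)=q(\pm a)=0,\qquad q'(\pm1)=\pm(a+1),\qquad q'(\pm a)=\pm2a.$$

The function $f(x)=q(x)+(x^2-1)^2(x^2-a^2)^2$ is coercive and has the same values and derivatives at these four points.

Take any $\gamma\ge1$, $x_0=1$ and $B_0=1$. Use the secant update $B_{k+1}=(g_{k+1}-g_k)/(x_{k+1}-x_k)$, which is the BFGS update in one dimension. The full steps $x_{k+1}=x_k-g_k/B_k$ produce the cycle

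$$1,\ -a,\ -1,\ a,\ 1,\ \dots,$$

with $B_k$ alternating between $1$ and $(a+1)/2$. Along this cycle $f_k=D_k=0$, so every full step passes (4). Thus (H1)–(H3) hold, yet $|g_k|\ge a+1$ for all $k$.

**Example 5.2 (the quadratic estimate fails for $C^1$ functions).** The proof in [1] goes through a bound $D_k-f_{k+1}\ge\delta\|g_k\|^2$ with a fixed $\delta>0$. This bound need not hold in the setting of Theorem 3.2.

Take $f(x)=|x|^{3/2}$, $B_k=1$ and $\eta_k=0$. Each step has the form $x\mapsto x-\frac32\rho^j\operatorname{sign}(x)|x|^{1/2}$, and each of these maps is finite-to-one. So only countably many starting points reach $0$ in finitely many steps. For any other starting point, Theorem 3.2 gives $x_k\to0$, and

$$\frac{D_k-f_{k+1}}{g_k^2}\le\frac{f_k}{g_k^2}=\frac49|x_k|^{1/2}\to0.$$

## 6. Conclusions

Under (H1)–(H3) and $\gamma<c_1$, global convergence of the method of [1] for $C^1$ objectives follows from one finite cover and the one-step inequality (7). The only analytic tools are compactness and the definition of the derivative. Lipschitz continuity of the gradient enters only in the linear rate. We have not revisited the superlinear and quadratic results of [1].

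## References

[1] M. Ahookhosh, K. Amini, and S. Bahrami, *A class of nonmonotone Armijo-type line search method for unconstrained optimization*, Optimization 61 (2012), pp. 387–404.

[2] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pac. J. Math. 16 (1966), pp. 1–3.

[3] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999.

[4] A. De Marchi, *Proximal gradient methods beyond monotony*, J. Nonsmooth Anal. Optim. 4 (2023), article 10290.

[5] J. Fliege and B.F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res. 51 (2000), pp. 479–494.

[6] G.N. Grapiglia and E.W. Sachs, *On the worst-case evaluation complexity of non-monotone line search algorithms*, Comput. Optim. Appl. 68 (2017), pp. 555–577.

[7] G.N. Grapiglia and E.W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, Numer. Algorithms 87 (2021), pp. 779–796.

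[8] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986), pp. 707–716.

[9] N. Gu and J. Mo, *Incorporating nonmonotone strategies into the trust region method for unconstrained optimization*, Comput. Math. Appl. 55 (2008), pp. 2158–2172.

[10] C. Kanzow, J. Krüger, and L. Lehmann, *Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems*, preprint (2026), arXiv:2609.02517.

[11] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, New York, 1997.

[12] E.W. Sachs and S.M. Sachs, *Nonmonotone line searches for optimization algorithms*, Control Cybernet. 40 (2011), no. 4.

[13] Z.J. Shi and J. Shen, *Convergence of nonmonotone line search method*, J. Comput. Appl. Math. 193 (2006), pp. 397–412. (The earlier use of the initial steplength $s_k$ on which [1] draws.)

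[14] H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim. 14 (2004), pp. 1043–1056.
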